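# Randomized Validation of Equilibrium Causal Twins: Dimension-Free Designs under Feedback and Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for digital twins of feedback systems require enough experiments to identify the counterfactual of interest. We show that validation is much cheaper than identification. Consider nonparametric monotone mechanisms on a bounded state space, with arbitrary cycles, arbitrary in-degree, and dependent noises. An experiment that clamps a small random fraction of the variables exposes any wrong twin, with probability bounded below in terms of that fraction and a condition number of the twin. A number of experiments that does not otherwise depend on the dimension $d$ therefore validates all unit-level counterfactuals at once. For analytic models no condition number is needed: models with different mechanisms disagree on at least a quarter of all experiments, and this is sharp. For contractive models with independent noises we also give a dimension-free bound under approximate agreement. Randomization is essential. Deterministic validation can require $d$ experiments, and so can identification, even by adaptive randomized procedures.

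## 1 Introduction

Suppose that a simulator of a market or a regulatory network has already been built. Before its counterfactual predictions are used, it must be compared with the real system. How many different experiments does that comparison take?

Dadgostari and Nazemi (2026) study this question for equilibrium systems with monotone mechanisms and independent noises. Their validation theorem assumes a sufficient design: all models that reproduce the experimental laws must give the same answer to the query. Their intervention counts concern linear models and grow with the number of uncertain mechanisms. For nonlinear systems they give no count.

Other known counts also grow with the system. Linear cyclic models on $d$ variables can be identified with $O(\log d)$ experiments (Hyttinen et al., 2012, 2013). Learning a cyclic graph from conditional independences can require as many experiments as its largest strongly connected component has nodes (Mokhtarian et al., 2023). Randomization reduces the cost of learning an acyclic graph to $O(\log\log d)$ experiments (Hu et al., 2014). Closest to our question, Acharya et al. (2018) test a given discrete acyclic model with $O(\log d)$ interventions, assuming a known graph with bounded in-degree and bounded confounded components. They list structural equation models and counterfactuals as open directions. Their argument reduces the model to small local pieces, which a dense, confounded feedback system does not have.

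This paper shows that a design need not be sufficient in order to validate. It is enough to choose it at random after the twin has been fixed, as in Freivalds's (1977) check of a matrix product. The difficulty is to prove that errors in many nonlinear mechanisms cannot cancel, through feedback or confounding, in almost every experiment.

**Main results.** First, a random experiment exposes every wrong twin with a probability that is controlled by the twin's condition number and does not involve $d$ (Theorem 3). The real system may have a different graph and dependent noises, and no condition number is imposed on it.

Second, the condition number can be dropped. For analytic models the sharp detection probability is $1/4$. For all regular models it is at least of order $1/\log d$ (Theorem 5).

Third, under contraction and independent noises, approximate agreement on a dimension-free number of experiments gives approximately correct mechanisms and counterfactuals (Theorem 7 and Corollary 8).

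Fourth, there is a twin to which these guarantees apply although no design with fewer than $d$ experiments is sufficient for its counterfactuals (Theorem 9). The gap between validation and identification is thus a constant against $d$.

**Scope.** We count distinct sets of clamped variables. Each experiment supplies the equilibrium law for all clamp values, as when those values are randomized with full support. Monotonicity and unique solvability are assumed throughout.

**Organization.** Section 2 defines the model. Section 3 gives the validation theorems, and Section 4 treats approximate agreement. Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2 Equilibrium twins and experiments

### 2.1 Model

A model has equations $V_i=f_i(V_{-i},U_i)$ for $i\in[d]$, with $f_i$ strictly increasing in the scalar noise $U_i$. Solving for the noise gives $U_i=g_i(V)$. We call $g$ the *noise map* and write $c$ for the joint density of $U$. Put $M=Dg$. For $C\subseteq[d]$, let $M_C$ be the principal submatrix, $m_C=\det M_C$, and $c_C$ the marginal density of $U_C$. Set $m_\varnothing=c_\varnothing=1$.

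**Definition 1 (Regular model).** A noise map is *regular* if it is $C^2$ on $[0,1]^d$, each $g_i$ equals $0$ when $v_i=0$ and $1$ when $v_i=1$, and every $m_C$ is positive on the closed cube. A model $(g,c)$ is regular if, in addition, $c$ is positive and $C^1$ on the closed cube.

Every variable may be a parent of every other, and $c$ need not factorize.

### 2.2 Experiments and counterfactuals

Experiment $J\subseteq[d]$ clamps $V_J$ and leaves $C=[d]\setminus J$ free. Define
$$\Gamma_J(v)=(g_C(v),v_J).$$
Its Jacobian has positive principal minors on a rectangle, so it is injective (Gale and Nikaidô, 1965). It maps onto the cube by the Poincaré–Miranda theorem. Its inverse $\varphi^J$ is the $C^2$ equilibrium map of the experiment. The density of $V_C$ under $\mathrm{do}(V_J=v_J)$ is
$$p_J(v)=c_C(g_C(v))\,m_C(v).\tag{1}$$
For a unit with factual state $v$, the counterfactual state under $\mathrm{do}(V_J=a)$ is $\varphi^J(g_C(v),a)$.

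We write $(g,c)$ for the twin and $(\tilde g,\tilde c)$ for the real system. They have the *same mechanisms* if $\tilde g_i=\vartheta_i\circ g_i$ for increasing bijections $\vartheta_i$. Such maps only relabel the noises, so all unit-level counterfactuals then coincide; compare Nasr-Esfahany et al. (2023). If the observational laws also agree, (1) shows that the relabelled models are identical.

Experiment $J$ *exposes* the twin if $p_J\ne\tilde p_J$. Otherwise the twin *passes* it. We write $J\sim\mu_q$ when each node is clamped independently with probability $q$.

### 2.3 The condition number

The inputs of experiment $J$ are $(u_C,v_J)$, and its outputs are $(v_C,g_J(v))$. The derivative of the outputs with respect to the inputs is the principal pivot transform
$$\Pi_J=\begin{pmatrix}M_C^{-1}&-M_C^{-1}M_{CJ}\\ M_{JC}M_C^{-1}&M_J-M_{JC}M_C^{-1}M_{CJ}\end{pmatrix}.$$
Let $\|A\|$ be the largest absolute row or column sum of $A$, and let $A^\circ$ be $A$ with its diagonal set to zero.

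**Definition 2 (Condition number).** The condition number of the twin is
$$\kappa=\sup_v\Big(\max_J\|\Pi_J(v)\|\Big)\Big(\max_J\|\Pi_J^\circ(v)\|\Big).$$

It is finite for every regular twin, and it is bounded independently of $d$ under contraction. To see this, write $M=\operatorname{diag}(M)(\mathrm{Id}-S)$, so that $S_{ij}=\partial f_i/\partial v_j$. Suppose $\|S\|\le\rho<1$ and $\Lambda^{-1}\le\partial f_i/\partial u_i\le\Lambda$. Expanding the four blocks in Neumann series gives $|\Pi_J|\le\Lambda^2\sum_{n\ge0}|S|^n$ entrywise. Hence
$$\kappa\le\Lambda^4\rho/(1-\rho)^2 .$$

## 3 Validation by random experiments

**Theorem 3 (A random experiment exposes every wrong twin).** Let the twin and the system be regular and have different mechanisms. For $0<q\le1/2$,
$$\Pr_{J\sim\mu_q}[J\text{ exposes the twin}]\ \ge\ q^3(1-2q\kappa).$$
If both models have independent noises, the bound improves to $q(1-2q\kappa)$.

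*Proof.* See Appendix A. ∎

**Corollary 4 (Dimension-free validation).** Fix a regular twin and system. Take $0<q\le\min\{1/2,1/(4\kappa)\}$, and draw
$$N=\lceil 2q^{-3}\log(1/\delta)\rceil$$
independent experiments from $\mu_q$. If the twin gets any unit-level counterfactual wrong, it passes all of them with probability at most $\delta$. With independent noises, $\lceil2q^{-1}\log(1/\delta)\rceil$ experiments suffice. After adding the observational experiment, the guarantee also covers all interventional laws and all counterfactual laws given partial factual information.

*Proof.* A wrong unit-level counterfactual implies different mechanisms, so Theorem 3 applies to each draw. If the mechanisms agree and the noise laws differ, $J=\varnothing$ exposes the twin. ∎

**Interpretation.** One set of experiments covers all queries simultaneously, including interventions that were never performed. The same procedure checks transport. Take the target domain as the system, and the source model or a hybrid as the twin. No selection diagram or list of invariant mechanisms has to be trusted. The twin must only be fixed before the experiments are drawn.

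The next result places no bound on the strength of feedback.

**Theorem 5 (Validation without a condition number).** Let the twin and the system be regular and have different mechanisms.

(a) If $g,\tilde g,c,\tilde c$ are real analytic on the closed cube and $q\le1/2$, then $J\sim\mu_q$ exposes the twin with probability at least $q^2$. With independent noises the probability is at least $q$. In particular, at least $1/4$, respectively $1/2$, of all experiments expose the twin.

(b) In general, put $L=\lceil\log_2d\rceil+1$, draw $\ell$ uniformly from $[L]$, and draw $J\sim\mu_{1-2^{-\ell}}$. Then $J$ exposes the twin with probability at least $1/(8L)$.

*Proof.* See Appendix A. ∎

**Sharpness.** Both fractions in (a) are attained. For the first, take $c=1$, $g_2=v_2+\frac12v_1v_2(1-v_2)$, and $g_i=v_i$ otherwise. Let $\tilde g=\mathrm{id}$ and $\tilde c=1+\frac12u_1(1-2u_2)$. These models differ exactly when node 1 is clamped and node 2 is free.

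For the second, take $c=\tilde c=1$ and $g=\mathrm{id}$. Let $\tilde g$ move $(v_1,v_2)$ for a short time along the area-preserving flow with Hamiltonian $\sin(\pi v_1)\sin(\pi v_2)$. These models agree unless exactly one of the two nodes is clamped.

The second example also shows that the order $1/q$ in Corollary 4 is optimal for independent noises. Suppose a procedure always accepts the correct twin and uses $N$ experiments of size at most $qd$. A uniformly random pair of nodes is never touched with probability at least $1-2Nq$. Placing the flow on that pair shows that error at most $\delta$ requires $N\ge(1-\delta)/(2q)$.

## 4 Approximate agreement

We first note that estimating the laws from data requires no additional experiments.

**Corollary 6 (Finite samples).** Let $\mathcal K$ be a set of regular systems, compact in $C^2\times C^1$, none of which has the twin's mechanisms. Use the $N$ experiments of Corollary 4 with uniform clamp values. There is a test with a finite sample size that accepts a correct twin with probability at least $1-\delta$, and rejects under each member of $\mathcal K$ with probability at least $1-2\delta$.

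*Proof.* Each member of $\mathcal K$ differs from the twin on a family of experiments of $\mu_q$-measure at least $q^3/2$. On that family, the Wasserstein distances from the twin's laws stay bounded away from zero in a neighbourhood of the member. Compactness gives a common margin $\eta>0$. Reject if some empirical law is farther than $\eta/2$ from the twin's law. Empirical laws converge in Wasserstein distance uniformly over all laws on the cube, so a finite sample suffices. ∎

That margin may depend on $d$. Under contraction there is a margin that does not, and no boundary regularity is needed.

Call a model *$\rho$-contractive*, for $0<\rho<1$, if it has the following properties. Its states lie in a product $\Omega$ of open intervals, possibly $\mathbb R^d$. Its noises are independent and uniform. Its noise map is $C^1$ with $\partial_ig_i>0$, and each $g_C(\cdot,v_J)$ is a bijection onto $(0,1)^C$. Finally, the absolute row sums of $S$ are at most $\rho$. In such a model, $\partial_jg_j$ is the density of $V_j$ when all other variables are clamped.

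**Theorem 7 (A dimension-free margin).** There is an absolute constant $A$ with the following property. Let the twin and the system be $\rho$-contractive on $\Omega$, and put
$$\beta=2\log\frac1{1-\rho^2},\qquad r=\Big(\frac{\varepsilon}{\varepsilon+\beta}\Big)^{A}.$$
Draw $q$ uniformly from $[1/4,1/2]$ and then $J\sim\mu_q$. If $|\log(\partial_j\tilde g_j/\partial_jg_j)(v)|>\varepsilon>0$ for some $j$ and $v$, then
$$\Pr\big[\,|\log(\tilde p_J/p_J)(v)|\ge\varepsilon r/8\,\big]\ge r^2/32 .$$

*Proof.* See Appendix B. ∎

**Corollary 8 (Counterfactual accuracy).** Suppose also that the twin satisfies $\partial f_i/\partial u_i\le\Lambda$. Draw $\lceil32r^{-2}\log(1/\delta)\rceil$ such experiments, and accept if $\sup_v|\log(\tilde p_J/p_J)|<\varepsilon r/8$ in each. If some unit-level counterfactual is wrong by more than
$$2\Lambda(e^\varepsilon-1)/(1-\rho)$$
in some coordinate, the probability of acceptance is at most $\delta$.

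*Proof.* See Appendix B. ∎

**Interpretation.** For fixed $\rho$, the number of experiments and the required precision are both polynomial in $1/\varepsilon$. Neither depends on the number of variables or the density of the graph.

## 5 Limits of fixed designs and of identification

With independent noises, $d$ experiments identify a model: leave each node free in turn. The next result shows that no smaller design works in general.

**Theorem 9 (Validation is cheaper than identification).** Let $d\ge2$. Consider smooth regular models with independent uniform noises and $\kappa\le1/2$.

(a) There is one twin such that, for every family of fewer than $d$ experiments, some system agrees with it on the whole family and has different unit-level counterfactuals.

(b) For every $\varepsilon>0$ there is a finite set of systems with the following property. Any adaptive randomized procedure that uses fewer than $d$ experiments recovers the mechanisms of a uniformly chosen member with probability at most $\varepsilon$.

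*Proof.* See Appendix C. ∎

**Interpretation.** A deterministic validator, even an adaptive one, runs one particular family of experiments when the twin is correct. By (a), that family must have at least $d$ members. By Corollary 4, 48 random experiments validate the same twin with error below $0.05$, for every $d$ and against every regular system. For $d>48$, each realized design leaves some wrong system undetected, yet each fixed wrong system is detected by most designs.

## 6 Discussion and limitations

**Relation to existing causal theory.** The design-sufficiency condition (T4) of Dadgostari and Nazemi (2026) is the appropriate requirement for a fixed design. Corollary 4 and Theorem 9 show that randomized validation can succeed although this condition fails for every realized design. Their impossibility theorem is unaffected, because its alternatives are not monotone.

**Structural scope.** Theorems 3 and 5 use positivity and smoothness up to the boundary of a bounded state space. Theorem 7 allows unbounded states but requires independent noises and contraction. All variables are observed directly.

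**Statistical scope.** The dimension-free quantity is the number of distinct experiments. We do not claim a dimension-free sample size. Acharya et al. (2018) count each assignment of clamp values separately and give explicit sample bounds, so their results and ours do not contain one another.

**Open problems.** We do not know whether an absolute detection probability holds for all regular models, without analyticity or a bound on $\kappa$. The best power of $q$ under confounding is also open.

## 7 Conclusion

Identifying a nonlinear feedback system can require one experiment per variable. Checking a well-conditioned twin of that system requires only a constant number of random experiments, even under hidden confounding. Twins can therefore be validated, in their own domain or a new one, with designs far too small to have produced them.

## Appendix A. Technical arguments for random validation

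The proof compares two experiments that differ in one node $j$. If the twin passes both, the two equilibrium maps satisfy a common differential equation in direction $j$. One suitable equation for each $j$ forces the models to coincide.

### A.1 Uniqueness from one pair of experiments per node

Let $g,\tilde g$ be regular noise maps on $[0,1]^I$. An *edge in direction $j$* is a pair $\{E,E\cup\{j\}\}$ with $j\notin E\subseteq I$. Call it *matched* if there is a function $\Theta(z,v)$, Lipschitz in $v$ uniformly in $z$, such that
$$\partial_{z_j}\varphi^E_j(z)=\Theta(z,\varphi^E(z)),\qquad \partial_{z_j}\tilde\varphi^E_j(z)=\Theta(z,\tilde\varphi^E(z)).\tag{2}$$

Suppose $h=\tilde g-g$ is not identically zero, and let $Z$ be the closure of $\{h\ne0\}$. Fix $J_0\subseteq I$. Let $\psi$ be the sum of the coordinates of $\Gamma_{J_0}$, and let $v^*$ minimize $\psi$ on $Z$. For $R\subseteq I\setminus(J_0\cup\{j\})$, put
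$$\alpha_j(R)=\sum_{l\in R}\Big(|\Pi_{J_0\cup R}(v^*)_{jl}|+|\Pi_{J_0\cup R}(v^*)_{lj}|\Big).$$

**Lemma 10.** There is a node $j\in I$ such that, whenever $\alpha_j(R)<1$, the edge in direction $j$ that contains $J_0\cup R$ is not matched.

*Proof.* Suppose not. For each $j$ choose $R_j$ with $\alpha_j(R_j)<1$ whose edge is matched. Put $J_j=J_0\cup R_j$ and $E_j=J_j\setminus\{j\}$, and define
$$y_j(v)=\tilde\varphi_j^{E_j}(\Gamma_{E_j}(v))-v_j .$$
We show that $h$ vanishes near $v^*$, which contradicts $v^*\in Z$.

*Step 1: the Jacobians at $v^*$.* Suppose $\psi(v^*)>0$. Scaling $\Gamma_{J_0}(v^*)$ toward zero shows that $v^*$ is a limit of points of the relatively open set $\{\psi<\psi(v^*)\}$, on which $h=0$. Hence $h(v^*)=0$ and $\tilde M(v^*)=M(v^*)$. If $\psi(v^*)=0$, then $v^*=0$. The boundary conditions then give $h(0)=0$ and make both Jacobians diagonal.

*Step 2: $y$ controls $h$ near $v^*$.* Since $v=\tilde\varphi^E(\tilde\Gamma_E(v))$, the mean value formula gives
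$$|\tilde\varphi^E(\Gamma_E(v))-v|=O(|h(v)|)\tag{3}$$
uniformly on the cube. It also gives $y(v)=-W(v)h(v)$, where $W(v)\to W$ as $v\to v^*$, and
$$(Wb)_j=\big(\tilde M_{C_j}(v^*)^{-1}b_{C_j}\big)_j,\qquad C_j=I\setminus E_j .$$
We claim that $W$ is invertible. If $v^*=0$, it is diagonal with positive entries. Otherwise $\tilde M=M$ at $v^*$, and we argue as follows.

Let $Wb=0$. For each $J$, with complement $C$, there is a unique decomposition $b=Mx^J-w^J$ with $x^J_J=0$ and $w^J_C=0$. Put $\zeta^J=x^J+w^J$. The equation $(Wb)_j=0$ says that $x^{E_j}_j=0$. The decompositions for $E_j$ and $E_j\cup\{j\}$ therefore coincide, and $\zeta_j^{J_j}=0$.

For $J=J_0\cup R$ we have $M(x^J-x^{J_0})=w^J-w^{J_0}$. View this as an infinitesimal change in experiment $J$. Its inputs equal $-\zeta^{J_0}_R$ on $R$ and vanish elsewhere. Its output at $j\notin R$ is $\zeta^J_j-\zeta^{J_0}_j$. Thus
$$\zeta^J_j=\zeta^{J_0}_j-\sum_{l\in R}(\Pi_J)_{jl}\,\zeta^{J_0}_l .$$
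Taking $J=J_j$ gives $|\zeta_j^{J_0}|\le\alpha_j(R_j)\,|\zeta^{J_0}|_\infty$ for every $j$. Hence $\zeta^{J_0}=0$ and $b=0$. So $W$ is invertible, and $|h|=O(|y|)$ near $v^*$.

*Step 3: a common time direction.* Consider the curve
$$\gamma_j(s)=\varphi^{E_j}(\Gamma_{E_j}(v)-se_j),\qquad 0\le s\le g_j(v).$$
Along it, the $j$th input of experiment $J_j$ decreases at a rate bounded away from zero, and the other inputs are constant. The function $\psi$ is the sum of that experiment's inputs outside $R_j$ and its outputs on $R_j$. Its derivative at $v^*$ with respect to the $j$th input is therefore
$$1+\sum_{l\in R_j}(\Pi_{J_j})_{lj}>0 .$$

As in Holmgren's uniqueness argument, we bend the level sets. Put
$$\Psi(v)=\psi(v)-\psi(v^*)+|v-v^*|_2^2 .$$
Then $\Psi\ge|v-v^*|_2^2$ on $Z$, and $h=0$ wherever $\Psi\le0$. There are a constant $K$ and a neighbourhood of $v^*$ in the cube on which
$$|h|_\infty\le K|y|_\infty,\qquad |\dot\gamma_j|_2\le K,\qquad \tfrac{d}{ds}\Psi(\gamma_j)\le-\tfrac1K,\qquad \big|\tfrac d{ds}y_j(\gamma_j)\big|\le K|h(\gamma_j)|_\infty .$$
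The last inequality follows by subtracting the equations in (2) and using (3).

*Step 4: integration.* Let $H(t)=\sup\{|h(v)|_\infty:\Psi(v)\le t\}$ for small $t>0$. Take $v$ with $h(v)\ne0$ and $\Psi(v)\le t$, so that $|v-v^*|_2\le\sqrt t$. Follow $\gamma_j$ up to time $\min\{Kt,g_j(v)\}$. The curve stays in the neighbourhood and in $\{\Psi\le t\}$.

At its endpoint $y_j=0$. Indeed, either $\Psi\le0$ there and (3) applies, or the $j$th noise is zero and both models put $V_j=0$. Integrating gives $|y_j(v)|\le K^2tH(t)$ for every $j$. Hence $H(t)\le K^3tH(t)$, so $H(t)=0$ for small $t$. Since $\{\Psi<t\}$ is a neighbourhood of $v^*$, this is the required contradiction. ∎

### A.2 Removing the unknown noise law

Relabel the system's noises so that
$$\tilde g_i(te_i)=g_i(te_i)\qquad\text{for all }i\text{ and }t\in[0,1].\tag{4}$$
This preserves regularity, analyticity and all experimental laws. For $I\subseteq[d]$, let $g^I(v_I)=g_I(v_I,0)$. This is a regular noise map on a face of the cube. Its response matrices are submatrices of the matrices $\Pi_{J\cup I^c}$, so its condition number is at most $\kappa$.

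**Lemma 11.** If the mechanisms differ, there is a set $I$ with $|I|\ge2$ and $g^I\ne\tilde g^I$ that has the following property. Suppose $j\in I\setminus J$, $J\cap I\ne\varnothing$, and the twin passes both $J$ and $J\cup\{j\}$. Then the edge $\{J\cap I,(J\cap I)\cup\{j\}\}$ is matched for $g^I,\tilde g^I$.

*Proof.* Choose $I$ minimal under inclusion with $g^I\ne\tilde g^I$. By (4), $|I|\ge2$. By minimality and the boundary condition, $g^I=\tilde g^I$ on each subface $\{v_l=0\}$ with $l\in I$.

Let $C=[d]\setminus J$ and $B=C\cap I$. On the face $v_{I^c}=0$, each row of $M$ indexed outside $I$ vanishes off the diagonal. Thus $m_C=m_B\prod_{i\in C\setminus I}M_{ii}$, and likewise with $j$ removed. On this face, (1) gives
$$\frac{p_J}{p_{J\cup\{j\}}}=\lambda(g_B)\,\frac{m_B}{m_{B\setminus j}},\qquad \lambda(u_B)=\frac{c_C(u_B,0)}{c_{C\setminus j}(u_{B\setminus j},0)} .\tag{5}$$
The same formula holds for the system, with the same left side.

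Pick $l\in J\cap I$. On the subface $v_l=0$ the two restricted maps agree. Since $l\notin B$, the minors in (5) involve only derivatives tangent to that subface, so they agree too. Moreover, $g_B$ maps the subface onto $[0,1]^B$. Hence $\tilde\lambda=\lambda$ everywhere.

By Cramer's rule, the equilibrium map $\varphi$ of $g^I$ in experiment $J\cap I$ satisfies $\partial_{z_j}\varphi_j=(m_{B\setminus j}/m_B)\circ\varphi$. The same is true for $\tilde g^I$. So (2) holds with the $C^1$ function
$$\Theta(z,v_I)=\lambda(z_B)\,\frac{p_{J\cup\{j\}}}{p_J}(v_I,0).\qquad ∎$$

If both models have independent noises, we use a different relabelling, chosen so that $\tilde c=c$, and take $I=[d]$. Then $\tilde\lambda=\lambda$ holds automatically. Every edge whose two experiments are passed is matched, including those with $J=\varnothing$.

### A.3 Detection probabilities

**Theorem 3.** Take $I$ from Lemma 11 and let $J_0$ consist of two elements of $I$. Apply Lemma 10 to $g^I,\tilde g^I$ to obtain $v^*$ and $j$. These choices do not depend on the random experiment. For $J\sim\mu_q$, put $R=(J\cap I)\setminus(J_0\cup\{j\})$.

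Write $\Pi=\Pi_{J_0}$ and $\Pi'=\Pi_{J_0\cup R}$ for the response matrices of $g^I$ at $v^*$. Passing from one to the other exchanges inputs and outputs on $R$. Therefore
$$\Pi'_{RR}=\Pi_{RR}^{-1},\qquad \Pi'_{jR}=\Pi_{jR}\Pi'_{RR},\qquad \Pi'_{Rj}=-\Pi'_{RR}\Pi_{Rj}.$$
It follows that
$$\alpha_j(R)\le\|\Pi'\|\sum_{l\in R}(|\Pi_{jl}|+|\Pi_{lj}|),\qquad \mathbb E\,\alpha_j(R)\le2q\kappa .$$
By Markov's inequality, $\alpha_j(R)<1$ with probability at least $1-2q\kappa$. Independently, $J\supseteq J_0\setminus\{j\}$ with probability at least $q^2$.

When both events occur, $J\setminus\{j\}$ meets $I$. Lemmas 10 and 11 then show that at least one of $J\setminus\{j\}$ and $J\cup\{j\}$ exposes the twin. Conditionally on all other nodes, $J$ equals that one with probability at least $q$. This gives $q^3(1-2q\kappa)$.

With independent noises take $I=[d]$ and $J_0=\varnothing$. The factor $q^2$ disappears. ∎

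**Theorem 5(a).** Take $I$ as above and apply Lemma 10 with $J_0=\varnothing$. A nonzero analytic map is nonzero on a dense set, so $Z=[0,1]^I$ and $v^*=0$. All response matrices are diagonal there, so every $\alpha_j(R)$ vanishes. Hence some direction $j$ has no matched edge.

Fix $l\in I\setminus\{j\}$. By Lemma 11, whenever $l\in J$, one of $J\setminus\{j\}$ and $J\cup\{j\}$ exposes the twin. This gives $q^2$. With independent noises the condition $l\in J$ is unnecessary, which gives $q$. ∎

**Theorem 5(b).** We use the isolation idea of Valiant and Vazirani (1986). Normalize by (4), and let $D=\{j:\tilde g_j\ne g_j\}$. For $j\in D$, (4) shows that $\tilde g_j$ is not a function of $g_j$ alone. Thus $\tilde g_j\circ g^{-1}$ depends on some coordinate $l(j)\ne j$.

Suppose $j$ is free while $l(j)$ and all of $D\setminus\{j\}$ are clamped. The coordinates $z=\Gamma_{J\cup\{j\}}(v)$ and the minor $m_{C\setminus j}$ are then common to both models. In these coordinates,
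$$\frac{p_J}{m_{C\setminus j}}=\frac{\partial}{\partial z_j}\int_0^{g_j}c_C(z_{C\setminus j},t)\,dt ,$$
and likewise for the system. If $p_J=\tilde p_J$, the two integrals are equal, because both vanish at $z_j=0$. Then $\tilde g_j$ is a function of $g_C$, which contradicts $l(j)\notin C$. So $J$ exposes the twin.

With probability $1/L$, the number $p=2^{-\ell}$ satisfies $1/4<p|D|\le1/2$. The $|D|$ events just described are disjoint, and each then has probability at least $p(1-p)^{|D|}\ge p/2$. Their total probability exceeds $1/8$. ∎

## Appendix B. Technical arguments for approximate agreement

**Theorem 7.** Evaluate everything at the given $v$. For a free set $C$ put $e(C)=\log(\tilde m_C/m_C)$, which is the log density ratio of that experiment. For $j\notin C$ put $G(C)=e(C\cup\{j\})-e(C)$. The Schur complement formula gives
$$\frac{m_{C\cup\{j\}}}{m_C}=\partial_jg_j\,(1-\gamma(C)),\qquad \gamma(C)=S_{jC}(\mathrm{Id}-S_C)^{-1}S_{Cj}.$$
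The loop gain $\gamma(C)$ is a sum over first-return walks at $j$ whose other vertices lie in $C$. Each walk has length at least two, and $|S|/\rho$ is substochastic. So the total absolute weight of all such walks is at most $\rho^2$. Expanding $\log(1-\gamma)$ and $\log(1-\tilde\gamma)$ yields
$$G(C)=G(\varnothing)+\sum_{T\ne\varnothing}a_T\,\mathbf 1\{T\subseteq C\},\qquad \sum_T|a_T|\le\beta,\qquad |G(\varnothing)|>\varepsilon .$$
If each node other than $j$ is free with probability $p$, then
$$F(p):=\mathbb E\,G(C)=G(\varnothing)+\sum_Ta_Tp^{|T|}.$$
Put $b=|G(\varnothing)|+\beta$. Then $|G|\le b$, and $|F|\le b$ on the complex unit disc.

Let $\theta\in(0,1)$ be the harmonic measure at $0$ of the segment $P=[1/2,3/4]$ in the unit disc slit along $P$. The two-constants theorem (Ransford, 1995, §4.3) gives
$$|F(0)|\le\Big(\max_P|F|\Big)^{\theta}b^{1-\theta}.$$
A similar extrapolation appears in Borwein et al. (1999). With $A=1/\theta$ we obtain $\max_P|F|\ge br$.

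Cauchy's estimate gives $|F'|\le4b$ on $P$. Hence $|F|\ge br/2$ on a subinterval of length $r/8$, which contains $p=1-q$ with probability $r/2$. For such $p$, the bound $|G|\le b$ implies $\Pr[|G|\ge br/4]\ge r/4$. On that event one of $|e(C)|$ and $|e(C\cup\{j\})|$ is at least $br/8\ge\varepsilon r/8$. The draw for node $j$ selects it with probability at least $1/4$. The product of the three probabilities is $r^2/32$. ∎

**Corollary 8.** Suppose $|\log(\partial_j\tilde g_j/\partial_jg_j)|\le\varepsilon$ for all $j$ and $v$. Integration in $v_j$ gives $|\tilde g-g|_\infty\le e^\varepsilon-1$. Let $x$ and $\tilde x$ be the two counterfactual states for a factual state $v$. They share their clamp values and satisfy $g_C(x)=g_C(v)$ and $\tilde g_C(\tilde x)=\tilde g_C(v)$. Hence
$$|g_C(\tilde x)-g_C(x)|_\infty\le2(e^\varepsilon-1).$$
The inverse of $g_C(\cdot,x_J)$ is defined on a convex set, and its Jacobian has absolute row sums at most $\Lambda/(1-\rho)$. This gives the stated accuracy. A larger error therefore implies the hypothesis of Theorem 7, which applies independently to each draw. ∎

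## Appendix C. Technical arguments for the lower bounds

With independent uniform noises, each experiment prescribes one principal minor of $Dg$. We construct exact, compactly supported solutions of the resulting underdetermined system. The strategy of inverting the linearization by a differential operator and then applying the Nash–Moser theorem is due to Gromov (1986, §2.3).

### C.1 Perturbations that preserve principal minors

For a family $\mathcal B$ of sets, let $t(\mathcal B)=|\bigcup\mathcal B\setminus\bigcap\mathcal B|$.

**Proposition 12.** Let $k\ge2$, and let $\mathcal C$ consist of $k-1$ distinct nonempty subsets of $[k]$. Assume that
$$t(\mathcal B)\ge|\mathcal B|\quad\text{whenever }\mathcal B\subseteq\mathcal C\cup\{\varnothing\}\text{ and }|\mathcal B|\ge2.\tag{6}$$
There is a nonzero polynomial $\Delta$ in finitely many derivatives of $g$ with the following property. Suppose $g$ is a smooth $\mathbb R^k$-valued map near a closed box $X\subset\mathbb R^k$, and $\Delta\ne0$ on $X$. Then every $C^\infty$ neighbourhood of zero contains infinitely many $h$ supported in $X$ such that $m_C(g+h)=m_C(g)$ for all $C\in\mathcal C$.

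*Proof.* The linearization of $g\mapsto(m_C)_{C\in\mathcal C}$ is
$$(\mathcal Lh)_C=\sum_{i,j\in C}m_C\,(M_C^{-\top})_{ij}\,\partial_jh_i .$$
Its symbol $\sigma(\xi)$ is the $(k-1)\times k$ matrix with rows $m_Cz_C^\top$, where $z_C=M_C^{-\top}\xi_C$ is extended by zero outside $C$. Put $z_\varnothing=0$.

*Step 1: the symbol loses rank only in codimension at least two.* Work over $\mathbb C$, on the set of $(M,\xi)$ with $m_C\ne0$ for all $C\in\mathcal C$. The point $z_C$ is the intersection of the hyperplanes $z_i=0$ for $i\notin C$ and $(M^\top z)_i=\xi_i$ for $i\in C$. The rank of $\sigma$ drops exactly when the points $z_C$, $C\in\mathcal C\cup\{\varnothing\}$, are affinely dependent.

Replace these hyperplanes by the zero sets of $k$ arbitrary pairs of affine functions, subject to the same transversality conditions. This parameter space has dimension $2k(k+1)$. Using the first function of each pair as a coordinate identifies it with the product of the original space and the affine group. Codimensions are therefore unchanged.

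Suppose the $b$ points indexed by $\mathcal B$ are minimally dependent. Such point configurations form a set of dimension at most $(b-1)k+(b-2)$. For each $i$, the points are divided between the two hyperplanes of pair $i$. This imposes $b$ independent linear conditions on the pair, or $b-1$ if all points are assigned to one hyperplane. The latter happens for $k-t(\mathcal B)$ indices. So the corresponding arrangements have dimension at most
$$(b-1)k+(b-2)+k(2k+2-b)+k-t(\mathcal B)=2k(k+1)-\big(t(\mathcal B)-b+2\big).$$
By (6), their codimension is at least two.

*Step 2: an operator in the kernel.* Let $\mathbb F$ be the field of real rational functions in the indeterminates $\partial^\alpha g_i$, $|\alpha|\ge1$, with its natural derivations. By Step 1, the maximal minors of $\sigma$ are not all zero and have no common factor of positive degree in $\xi$. By Gauss's lemma they are coprime in $\mathbb F[\xi]$.

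Differential operators of order at most $n$ form a right $\mathbb F$-vector space of dimension $\binom{n+k}k$. For large $n$,
$$k\binom{n+k}k>(k-1)\binom{n+1+k}k .$$
Hence there is a nonzero column $Q$ of $k$ operators with $\mathcal LQ=0$. From now on let $n$ be its order. Its principal symbol $\omega(\xi)$ spans $\ker\sigma$ over $\mathbb F(\xi)$.

The components of $\omega$ are linearly independent over $\mathbb F$. To see this, suppose $a^\top\omega=0$ with $a\in\mathbb F^k$. Then $a^\top=\nu\sigma$ for a unique rational row $\nu(\xi)$, which is homogeneous of degree $-1$. By Cramer's rule, the denominators of $\nu$ divide every maximal minor. So $\nu$ is a polynomial, which forces $\nu=0$ and $a=0$.

*Step 3: every divergence lies in the range.* We claim that for $j\in C\in\mathcal C$ there is a column operator $R_{C,j}$ over $\mathbb F$ with
$$\mathcal L R_{C,j}=e_C\,\partial_j ,\tag{7}$$
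where $e_C$ is the coordinate vector of equation $C$.

Let $\phi=(\phi_C)$ be test functions, and let $y_C=M_C^{-\top}\nabla_C\phi_C$, extended by zero. Rows of a cofactor matrix are divergence free, so the formal adjoint is
$$\mathcal L^*\phi=-\sum_Cm_Cy_C .$$
Let $\mathcal I$ be the left module generated by the components of $\mathcal L^*\phi$ over the ring of differential operators. By taking adjoints, (7) is equivalent to $\partial_j\phi_C\in\mathcal I$.

Let $\delta$ denote variation of the coefficients when $g$ moves in the direction of a new indeterminate function $\eta$. From $Q^*\mathcal L^*=0$ we get
$$Q^*(\delta\mathcal L^*)\phi=-(\delta Q^*)\mathcal L^*\phi .$$
On the right, the coefficient of each $\partial^\alpha\eta_i$ lies in $\mathcal I$. The same is therefore true on the left.

The expression $(\delta\mathcal L^*)\phi$ is linear in $\delta M=D\eta$. Its value at $\delta M=e_i\xi^\top$ is
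$$-\sum_Cm_C\big(z_{C,i}\,y_C-y_{C,i}\,z_C\big).$$
Now take the coefficients of $\partial^\alpha\eta_i$ with $|\alpha|=n+1$, multiply by $\xi^\alpha$, and sum. Since $\omega^\top z_C=0$, we obtain
$$\sum_C\sigma_{C,i}(\xi)\;\omega(\xi)^\top y_C\in\mathcal I\qquad\text{for all }i\in[k],\ \xi\in\mathbb R^k .$$
For $\xi$ outside the zero set of a nonzero polynomial, $\sigma(\xi)$ has full row rank over $\mathbb F$. Thus $\omega(\xi)^\top y_C\in\mathcal I$ for each $C$. By Step 2, these vectors $\omega(\xi)$ span $\mathbb F^k$. Hence all components of $y_C$, and then of $\nabla_C\phi_C$, lie in $\mathcal I$. This proves (7).

Let $\Delta$ be the product of all denominators in $Q$ and the $R_{C,j}$, times the numerator of one nonzero coefficient of $Q$. The operator identities hold for every smooth map wherever $\Delta\ne0$.

*Step 4: the nonlinear equations.* We use Theorem III.1.1.3 of Hamilton (1982): a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally surjective if its derivative has a smooth tame family of right inverses.

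Let $\mathcal E$ be the space of smooth functions supported in $X$. Embed $X$ in a torus. In each coordinate in turn, subtract from a function the Seeley (1964) extension of its restriction to the complementary closed arc. This defines a projection onto $\mathcal E$ that is bounded in every $C^n$ norm. So $\mathcal E$ is a tame direct summand of the smooth functions on the torus, and is tame.

Choose a smooth bump $b_j$ of integral one in the $j$th side of $X$. Put $P_jf=b_j(v_j)\int f\,dv_j$. The space
$$\mathcal E_C=\Big\{f\in\mathcal E:\int f\,dv_C=0\Big\}$$
is the kernel of the projection $\prod_{j\in C}P_j$, so it is also tame. For $j\in C$ define
$$T_{C,j}f=\int_{-\infty}^{v_j}(1-P_j)\prod_{i\in C,\ i<j}P_i\,f\;dv_j .$$
These are tame linear maps into $\mathcal E$. By telescoping, $f=\sum_{j\in C}\partial_jT_{C,j}f$ for $f\in\mathcal E_C$.

Choose $f_0\in\mathcal E$ and a functional $\ell$, evaluation of one component at one point, with $\ell(Q_gf_0)\ne0$. On a small neighbourhood of zero in $\mathcal E^k$, define
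$$\Phi(h)=\Big(\big(m_C(g+h)-m_C(g)\big)_{C\in\mathcal C},\ \ell(h)\Big).$$
Determinants are null Lagrangians, so $\Phi$ takes values in $\prod_C\mathcal E_C\times\mathbb R$. By (7), a right inverse of $D\Phi(h)$ is
$$(f,s)\longmapsto x+\frac{s-\ell(x)}{\ell(Qf_0)}\,Qf_0,\qquad x=\sum_{C}\sum_{j\in C}R_{C,j}T_{C,j}f_C ,$$
with all coefficients evaluated at $g+h$. Both maps are composed of nonlinear differential operators, tame linear maps, and division by a nonvanishing scalar. They are therefore smooth and tame.

Hamilton's theorem gives $h_s$ in the chosen neighbourhood with $\Phi(h_s)=(0,s)$ for every small $s$. These are the required perturbations. ∎

### C.2 One twin for all small designs

**Theorem 9.** Let $\mathcal J$ be a family of fewer than $d$ experiments. We first attach to it a set $K$ of at least two nodes and a supply of invisible perturbations.

If some node $i$ is clamped in every experiment, let $K$ consist of $i$ and one other node. Any perturbation of $g_i$ alone is invisible to $\mathcal J$.

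Otherwise, let $\tau(K)$ be the number of distinct sets among $\varnothing$ and the sets $K\setminus J$, $J\in\mathcal J$. We have $\tau([d])\le d$, $\tau(\varnothing)=1$, and $\tau(\{i\})=2$. Choose $K$ minimal with $\tau(K)\le|K|$. Then $|K|\ge2$. Minimality also gives $\tau(K)\ge\tau(K\setminus\{i\})\ge|K|$ for $i\in K$. So there are exactly $|K|-1$ distinct nonempty sets $K\setminus J$.

These sets satisfy (6). Given $\mathcal B$, delete the $t=t(\mathcal B)\ge1$ coordinates on which its members differ. This merges all of $\mathcal B$, so by minimality
$$|K|-t+1\le|K|-(|\mathcal B|-1).$$
Hence Proposition 12 applies on the coordinates $K$.

There are finitely many families $\mathcal J$. Assign to them pairwise disjoint closed intervals $Y_{\mathcal J}\subset(0,1)$. Choose a small smooth map $\eta_{\mathcal J}:\mathbb R^K\to\mathbb R^K$ supported in $Y_{\mathcal J}^K$, where $K=K_{\mathcal J}$. In the second case above, choose it so that $\Delta(\mathrm{id}+\eta_{\mathcal J})\ne0$ on some box inside $Y_{\mathcal J}^K$. This is possible because $\Delta$ is a nonzero polynomial. Define
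$$g_i(v)=v_i+\sum_{\mathcal J:\ i\in K_{\mathcal J}}\eta_{\mathcal J,i}(v_{K_{\mathcal J}}).$$
For small enough perturbations this map is regular and has $\kappa\le1/2$.

Each $v_i$ lies in at most one of the intervals. The terms active at a given $v$ therefore involve disjoint sets of nodes, and $Dg$ is block diagonal. Consequently
$$m_C=\prod_{\mathcal J}\det(\mathrm{Id}+D\eta_{\mathcal J})_{C\cap K_{\mathcal J}} .$$
Each $\eta_{\mathcal J}$ has infinitely many small variants, supported in the same set $Y_{\mathcal J}^K$, that preserve its factor for all experiments in $\mathcal J$. Switching between them is invisible to $\mathcal J$, whichever variants are used for the other terms.

In all these models, $g_i(v)=v_i$ when $v_{-i}=0$. The counterfactual value of $V_i$ under $\mathrm{do}(V_{-i}=0)$ at factual state $v$ is therefore $g_i(v)$. So distinct choices of variants give distinct counterfactuals. This proves (a).

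For (b), keep $n$ variants of each term and choose them independently and uniformly. Fix the random seed of the procedure. Suppose it runs exactly the family $\mathcal J$ on one system. It then receives the same answers, and returns the same output, on all $n$ systems obtained by varying only the term for $\mathcal J$. The probability that it runs $\mathcal J$ and is correct is thus at most $1/n$. Sum over the finitely many $\mathcal J$, average over the seed, and take $n$ large. ∎
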